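# A Short Convergence Proof for Hierarchical Split Learning With a Corrected Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a short convergence proof for the group-based hierarchical split learning (GHSL) scheme of Zhang, Wu, Song, and Shen. We assume smooth losses, a $\mu$-strongly convex global loss, a bounded deviation of each user's gradient from the global gradient, and a learning rate of at most $1/\mu$. Gradients must be bounded along the run only when the learning rate exceeds the inverse smoothness constant. Specifically, we regard every group as an inexact gradient method on the global loss and observe that aggregation cannot increase the average loss. The proof uses one descent inequality and no estimate of the drift between groups. We also show that the published theorem needs correction: its assumptions are inconsistent as written, and its inequality fails in general once they are made consistent. For equal groups of at least two users, our bound implies the corrected inequality over the learning rates up to $1/\mu$ that the original proof treats, and the printed inequality on an explicit subrange. A second use of the descent inequality gives an error that vanishes with the learning rate, for equal groups, matching aggregation weights, and unbiased local gradients.**

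***Index Terms*—Hierarchical split learning, convergence analysis, inexact gradient method.**

## I. Introduction

Training a neural network at the network edge is limited by the computing power of the devices that hold the data. Split learning (SL) eases this limit by moving the later layers to a server [2], but it serves one user at a time. Zhang et al. [1] shorten the resulting delay with GHSL, in which several groups run SL side by side and their models are averaged after each round.

The main theoretical result of [1] is a convergence bound for strongly convex losses on heterogeneous data. Its proof introduces a virtual average of the group models, bounds the drift of each group from this average, and transfers gradients between the two. It rests on four lemmas and treats learning rates $\eta>1/\ell$, where $\ell$ is the smoothness constant.

In this paper, we show that the virtual average is unnecessary. Each user takes an approximate gradient step on the *global* loss, so each group makes progress by itself. By convexity, averaging preserves this progress.

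In addition, the published statement must be repaired before it says anything. Read literally, it is vacuously true, since no function meets its assumptions. If gradients are bounded only along the run, it is false in general. We therefore do not claim the printed inequality for all parameters. We prove a corrected one and give counterexamples that explain each correction.

Our contributions are the following.

1) Under Assumptions 1–4 below and $\eta\le1/\mu$, we prove a bound with the contraction factor of [1], in a few lines. It allows unequal groups, and its limiting error does not grow with the number or size of the groups (Theorem 1).
2) For equal groups, matching weights, and unbiased local gradients, we make the error vanish as $\eta\to0$ (Theorem 2).
3) We show how the published inequality fails (Proposition 1). For equal groups of at least two users, we derive its corrected form, and its printed form on a subrange of learning rates (Corollary 1).

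Section II discusses earlier analyses, and Section III fixes the model. Section IV contains the convergence proofs. Section V compares them with the published bound, and Section VI closes the paper.

## II. Related Work

A standard analysis of local updates follows a virtual averaged sequence and bounds the deviation of the local models from it. Stich uses this approach for local stochastic gradient descent (SGD) [3], and [1] adapts it to GHSL. Li and Lyu analyze purely sequential training, including SL [4]. Zhou et al. study hierarchical combinations of sequential and parallel training for non-convex losses [5]. Nguyen et al. point out that strong convexity is incompatible with a global bound on the gradients [6], and Proposition 1(a) is their observation.

Our ingredients come from two other lines of work. The first concerns inexact gradients. Friedlander and Schmidt prove our Lemma 1 for the step size $1/\ell$ [7, Lemma 2.1], and Ajalloeian and Stich treat biased SGD with smaller steps [8]. Viewing a full pass as one inexact step, as we do in Theorem 2, is also standard [9]. The second line compares local SGD with SGD on a single machine. Woodworth et al. do so for identical data [10]. The closest argument we know is that of Patel et al. [11, Appendix E], who treat heterogeneous convex clients. They use the average client distance as a potential, absorb an error with a Bregman divergence, and bound the loss of a time-averaged iterate.

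We adopt this single-machine viewpoint but take the global loss itself as the potential. Then one inequality controls the last iterate, and the local losses need not be convex. The ingredients are known. What we add is their combination into a short proof for GHSL and the correction of [1].

## III. Considered Scenario

There are $M$ groups. Group $m$ has $N_m\ge1$ users and aggregation weight $p_m\ge0$, with $\sum_m p_m=1$. Its $n$-th user has the loss $L_{m,n}:\mathbb R^d\to\mathbb R$. The global loss $L$ is a convex combination of these losses.

The vector $\mathbf w$ contains both the user-side and the server-side parameters. As in the analysis of [1], both parts use the same learning rate $\eta>0$. By the chain rule, one split update is then one gradient step on $\mathbf w$. Starting from a fixed $\mathbf w(0)$, round $t$ performs

$$\mathbf w_{m,0}=\mathbf w(t),\qquad \mathbf w_{m,n}=\mathbf w_{m,n-1}-\eta\,\mathbf g_{m,n},\qquad \mathbf w(t+1)=\sum_{m}p_m\mathbf w_{m,N_m}. \tag{1}$$

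Here $\mathbf g_{m,n}$ is the exact or mini-batch gradient of $L_{m,n}$ at $\mathbf w_{m,n-1}$, and we suppress the round index. When all groups have the same size, we call it $N$. This is the meaning of $N$ in the proof in [1, (22)].

With $\mathbf w^\star$ the minimizer of $L$, we write

$$\Delta(\mathbf w)=L(\mathbf w)-L(\mathbf w^\star),\qquad \Delta_t=\mathbb E\,\Delta(\mathbf w(t)),\qquad a_+=\max\{a,0\}.$$

## IV. Convergence Analysis

We use the four assumptions of [1] in the following form.

*Assumption 1 (Smoothness):* Every $\nabla L_{m,n}$ is $\ell$-Lipschitz. Hence, for all $\mathbf v,\mathbf w$,

$$L(\mathbf v)\le L(\mathbf w)+\langle\nabla L(\mathbf w),\mathbf v-\mathbf w\rangle+\frac\ell2\|\mathbf v-\mathbf w\|^2. \tag{2}$$

Theorem 1 uses only (2), which also follows by averaging [1, (10)].

*Assumption 2 (Strong Convexity):* For some $\mu>0$ and all $\mathbf v,\mathbf w$,

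$$L(\mathbf v)\ge L(\mathbf w)+\langle\nabla L(\mathbf w),\mathbf v-\mathbf w\rangle+\frac\mu2\|\mathbf v-\mathbf w\|^2. \tag{3}$$

In particular, $\mu\le\ell$. We put $q=1-\eta\mu$ and use the convention $0^0=1$.

*Assumption 3 (Bounded Gradients Along the Run):* Every update satisfies $\mathbb E\|\mathbf g_{m,n}\|^2\le G^2$. This is weaker than the bound at all points in [1], and we need it only when $\eta>1/\ell$.

*Assumption 4 (Bounded Divergence):* Conditionally on the preceding updates, every update satisfies

$$\mathbb E\|\mathbf g_{m,n}-\nabla L(\mathbf w_{m,n-1})\|^2\le\epsilon^2. \tag{4}$$

The corresponding formula [1, (13)] uses one index as both a free and a summation index. We read it as saying that, for each user, the mean squared difference between its gradient and those of all users is at most $\epsilon^2$. This implies (4) by Jensen's inequality. Any mini-batch noise is included in $\epsilon^2$.

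*Lemma 1:* Under (2) and (3), for all $\mathbf w,\mathbf g$ and $h>0$,

$$\Delta(\mathbf w-h\mathbf g)\le(1-h\mu)\Delta(\mathbf w)+\frac h2\Big[\|\mathbf g-\nabla L(\mathbf w)\|^2+(h\ell-1)\|\mathbf g\|^2\Big]. \tag{5}$$

*Proof:* Let $\mathbf a=\nabla L(\mathbf w)$. By (2),

$$L(\mathbf w-h\mathbf g)-L(\mathbf w)\le-h\langle\mathbf a,\mathbf g\rangle+\frac{h^2\ell}2\|\mathbf g\|^2=-\frac h2\|\mathbf a\|^2+\frac h2\Big[\|\mathbf g-\mathbf a\|^2+(h\ell-1)\|\mathbf g\|^2\Big].$$

Minimizing both sides of (3) over $\mathbf v$ gives $\|\mathbf a\|^2\ge2\mu\Delta(\mathbf w)$, and (5) follows. □

*Theorem 1:* Let Assumptions 1–4 hold and $0<\eta\le1/\mu$. Then, for every $T\ge0$,

$$\Delta_T\le\rho^T\Delta_0+(1-\rho^T)F,\qquad \rho=\sum_m p_mq^{N_m},\qquad F=\frac{\epsilon^2+(\eta\ell-1)_+G^2}{2\mu}. \tag{6}$$

For equal groups, $\rho^T=(1-\eta\mu)^{NT}$.

*Proof:* Apply Lemma 1 with $h=\eta$ to one update. The expected error term is at most $\eta\mu F=(1-q)F$, so

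$$\mathbb E\Delta(\mathbf w_{m,n})-F\le q\,\big(\mathbb E\Delta(\mathbf w_{m,n-1})-F\big).$$

Since $q\ge0$, we can iterate this along each group. Convexity of $L$ then gives

$$\Delta_{t+1}-F\le\sum_m p_m\big(\mathbb E\Delta(\mathbf w_{m,N_m})-F\big)\le\rho\,(\Delta_t-F).$$

Iterating over the rounds proves (6). □

*Remark 1:* The proof never compares two groups, so it needs no counterpart of the virtual average or of the drift estimate in [1]. The grouping enters only through $\rho$. If $U$ users form $M$ equal groups, then $\rho=q^{U/M}$. Thus more groups give a slower guaranteed contraction per round, which is the trade-off described in [1].

Theorem 1 covers the learning rates treated in [1], as Section V shows. For small $\eta$, one can do better, because the users' deviations nearly cancel over a round. This requires the scheme to weight the users as $L$ does.

*Assumption 5 (Balanced Rounds):* All groups have $N$ users, and $L=\frac1N\sum_{m,n}p_mL_{m,n}$. Conditionally on the preceding updates, $\mathbf g_{m,n}$ has mean $\nabla L_{m,n}(\mathbf w_{m,n-1})$ and variance at most $\sigma^2$.

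*Theorem 2:* Let Assumptions 1–5 hold and $0<\eta\le1/\mu$. Put $s=N\eta\ell$. Then (6) also holds with $\epsilon^2$ replaced by $16s^2\epsilon^2+3s\sigma^2$.

*Proof:* For $s>1/4$, this follows from Theorem 1. Let $s\le1/4$, and condition on the history before round $t$. Put

$$\mathbf x=\mathbf w(t),\qquad h=N\eta,\qquad \mathbf g=\frac1N\sum_{m,n}p_m\mathbf g_{m,n},$$

so that $\mathbf w(t+1)=\mathbf x-h\mathbf g$. Write $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$, and let

$$b=\|\mathbb E\mathbf g\|,\qquad u=\ell\max_{m,n}\|\mathbf w_{m,n-1}-\mathbf x\|_*.$$

The number $u$ is finite by Assumptions 1 and 4.

By Assumption 5, $\mathbf g-\nabla L(\mathbf x)$ is the sum of two terms. The first is the weighted mean of $\nabla L_{m,n}(\mathbf w_{m,n-1})-\nabla L_{m,n}(\mathbf x)$, whose $\|\cdot\|_*$-norm is at most $u$. The second is a zero-mean noise, whose $\|\cdot\|_*$-norm is at most $\sigma$. Therefore,

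$$\|\mathbb E\mathbf g-\nabla L(\mathbf x)\|\le u,\qquad V:=\mathbb E\|\mathbf g-\mathbb E\mathbf g\|^2\le\mathbb E\|\mathbf g-\nabla L(\mathbf x)\|^2\le2u^2+2\sigma^2.$$

Comparing $\mathbf g_{m,n}$ successively with $\nabla L(\mathbf w_{m,n-1})$, $\nabla L(\mathbf x)$, and $\mathbb E\mathbf g$ gives $\|\mathbf g_{m,n}\|_*\le\epsilon+2u+b$. Summing at most $N$ updates gives $u\le s(\epsilon+2u+b)$. Since $s\le1/4$, we get $u\le2s(\epsilon+b)$, and so $u^2\le8s^2(\epsilon^2+b^2)$.

Now apply Lemma 1 to the whole round. The expectation of the bracket in (5) is

$$\|\mathbb E\mathbf g-\nabla L(\mathbf x)\|^2+sV-(1-s)b^2\le\tfrac32u^2+2s\sigma^2-\tfrac34b^2\le12s^2\epsilon^2+2s\sigma^2,$$

where the last step uses $12s^2\le3/4$.

Finally, Bernoulli's inequality gives $q^N\ge1-h\mu\ge3/4$. It follows that $1-q^N=\eta\mu\sum_{j=0}^{N-1}q^j\ge\frac34h\mu$. Removing the conditioning, we obtain

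$$\Delta_{t+1}\le q^N\Delta_t+(1-q^N)\,\frac{16s^2\epsilon^2+3s\sigma^2}{2\mu}.$$

Iterating over $t$ completes the proof. □

## V. Comparison With the Published Bound

In this section, all groups have $N$ users. The inequality stated in [1, Theorem 1] is

$$\Delta_T\le q^{NT}\Delta_0+\sum_{t=1}^Tq^{Nt}\sum_{n=1}^Nq^n\Big(\ell^2\eta^2(N-n)^2\epsilon^2+\frac{\eta^2\ell-\eta}2MG^2\Big). \tag{7}$$

For a coefficient $c>0$, we define its corrected form as

$$\Delta_T\le q^{NT}\Delta_0+S_c,\qquad S_c=\sum_{t=0}^{T-1}q^{Nt}\sum_{n=1}^Nq^{n-1}\Big(c\,\ell^2\eta^2(N-n)^2\epsilon^2+\frac{(\eta^2\ell-\eta)_+}2MG^2\Big). \tag{8}$$

For $1/\ell\le\eta\le1/\mu$, unrolling the one-step recursion [1, (21)] gives exactly (8) with $c=1$. The error term printed in (7) is instead $q^{N+1}S_1$. Thus (8) differs from (7) in three ways: the positive part, the exponents of $q$, and the coefficient $c$.

### A. Need for the Corrections

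*Proposition 1:*

(a) No loss on $\mathbb R^d$, $d\ge1$, satisfies both Assumption 2 and the global gradient bound of [1].

(b) Under Assumptions 1–5, inequality (7) can fail for $\eta<1/\ell$, and also for $1/\ell<\eta<1/\mu$.

(c) Under Assumptions 1–5, inequality (8) can fail at $\eta=1/\ell$ whenever $c<\eta/2$.

*Proof:* (a) Strong convexity gives $\|\nabla L(\mathbf w)\|\ge\mu\|\mathbf w-\mathbf w^\star\|$. The global bound and Jensen's inequality give $\|\nabla L(\mathbf w)\|\le G$ for all $\mathbf w$. These are incompatible.

(b) Give every user the loss $\frac\mu2(w_1^2+2w_2^2)$, use exact gradients, and start at $(0,1)$. Then $\ell=2\mu$ and $\epsilon=0$. For $\eta\le1/\mu$, the iterates stay in the unit ball, so we may take $G=2\mu$. Moreover,

$$\Delta_T=\mu(1-2\eta\mu)^{2NT}.$$

If $\eta<1/\ell$, the right side of (7) has a negative limit as $T\to\infty$, so (7) fails for large $T$.

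If $\eta=1/\mu$ and $T\ge1$, the right side is $0$ while $\Delta_T=\mu$. By continuity, for fixed $M,N,T$, inequality (7) also fails for all $\eta$ slightly below $1/\mu=2/\ell$.

(c) Take $N=2$ and $L_{m,n}(w)=\frac\ell2w^2+(-1)^nw$, with exact gradients and $\eta=1/\ell$. Then $L(w)=\frac\ell2w^2$, $\mu=\ell$, $q=0$, and $\epsilon=1$. Every round ends at $w=-1/\ell$. For $T\ge1$, the left side of (8) is therefore $\eta/2$, and the right side is $c$. □

*Remark 2:* The example in (c) attains equality in Theorem 1. Its failure does not depend on our reading of [1, (13)]. Any two local gradients differ by at most $2$, and even with $\epsilon=2$, inequality (8) with $c=1$ fails for $\ell<1/8$. The heterogeneity term in (7) thus lacks a factor of order $\eta$.

### B. Recovery of the Bound

*Corollary 1:* Let Assumptions 1–4 hold, with $N\ge2$ and $0<\eta\le1/\mu$.

(a) If $\eta\ge1/\ell$, then (8) holds with $c=\eta$. In particular, it holds with $c=1$ if also $\eta\le1$.

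(b) If Assumption 5 holds with $\sigma=0$, then (8) holds with $c=64\eta$. In particular, it holds with $c=1$ if also $\eta\le1/64$.

(c) If $M\ge2$ and $1/\ell\le\eta\le\min\{1/2,\ 1/(2\mu(N+1))\}$, then (7) holds exactly as printed.

*Proof:* Both $q^{n-1}$ and $(N-n)^2$ are nonincreasing in $n$. By Chebyshev's sum inequality, $S_c$ does not increase when $(N-n)^2$ is replaced by its mean. For $N\ge2$, this mean is $(N-1)(2N-1)/6\ge N^2/8$. Summing the geometric series, with $s=N\eta\ell$, gives

$$S_c\ge\frac{1-q^{NT}}{2\mu}\Big(\frac{cs^2}{4\eta}\,\epsilon^2+M(\eta\ell-1)_+G^2\Big). \tag{9}$$

In (a), $s\ge2$, so $cs^2/(4\eta)\ge1$ and Theorem 1 applies.

In (b), $cs^2/(4\eta)=16s^2$, and Theorem 2 applies.

In (c), Bernoulli's inequality gives $q^{N+1}\ge1/2$, while $s^2/(4\eta)\ge2$ and $M\ge2$. By (9), $q^{N+1}S_1\ge(1-q^{NT})F$, and Theorem 1 gives (7). □

*Remark 3:* Part (a) covers every learning rate for which the recursion of [1] is both derived ($\eta>1/\ell$) and can be iterated ($q\ge0$). By Proposition 1(c), its coefficient $c=\eta$ is optimal up to a factor of two. For $N=1$ under Assumption 5 with $\sigma=0$, a round is one exact gradient step on $L$, and Lemma 1 gives (8) directly.

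## VI. Conclusion

In this paper, we have derived a convergence bound for GHSL from one descent inequality and the convexity of the global loss, under Assumptions 1–4 and $\eta\le1/\mu$. We have shown that the published inequality requires correction, and recovered its corrected and printed forms under the conditions of Corollary 1. For balanced rounds, the same descent inequality gives an error that vanishes with the learning rate. The argument uses convexity at the aggregation step, so it does not cover non-convex training losses.
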